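\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\xor}{\oplus}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\New}{\mathsf{new}\,}
\newcommand{\In}{\mathsf{in}\,}
\newcommand{\Out}{\mathsf{out}\,}
\newcommand{\If}{\mathsf{if}\,}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Beh}{\mathrm{Beh}}
\newcommand{\Pm}{P_{\mathit{mask}}}
\newcommand{\Pa}{P_{\mathit{acc}}}

\title{Reducing Computational Protocol Analysis with XOR to the Symbolic Case for Narrow Protocols with Ideal Primitives}
\author{Claude}
\date{Autonomous unpublished manuscript}

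\begin{document}
\maketitle

\begin{abstract}
Symbolic tools analyze protocols that use the exclusive OR (XOR) by adding four equations to the Dolev-Yao model. For an unbounded number of sessions, this model is known not to be computationally sound. Sufficiently many bit strings are always linearly dependent, and an active adversary can use this to break protocols that are symbolically secure.

In this paper, we show that the unchanged model is sound for a large class of protocols, which we call narrow. Narrowness generalizes the $\xor$-linearity of K\"usters and Truderung. It allows arbitrary sums in outputs and one arbitrary mask on every input, and it restricts only the sums that are compared or passed to a primitive. Messages are sequences of blocks, hash functions are random oracles, and block ciphers are ideal. For active adversaries and polynomially many sessions, we prove that symbolic trace properties hold computationally, and that symbolically equivalent protocols are indistinguishable, provided that the adversary resolves all nondeterminism. The error bounds are explicit and their exponents are optimal. For trace properties of protocols that are not narrow, we obtain a sound symbolic approximation, and we show that no computable translation to Horn theories is exact for all protocols.
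\end{abstract}

\section{Introduction}

Several methods are available for the automatic analysis of cryptographic protocols that use XOR. K\"usters and Truderung \cite{KT08} reduce derivability in $\xor$-linear Horn theories, in which every sum has at most one non-ground summand, to a problem that ProVerif can handle. Akiss and Tamarin support XOR directly \cite{BDGK17,DHRS18}. All these methods use the same model: messages are terms, and XOR is associative, commutative, nilpotent, and has a unit. One would like a proof in this model to imply security of the protocol on bit strings.

For primitives such as encryption, this implication is provided by computational soundness theorems \cite{AR02,MW04,CC08,BHU09}. For XOR and active adversaries, however, the general results are impossibility results \cite{BP08,Unr10}. Distinct nonces are linearly independent as terms, whereas slightly more than $\eta$ random strings of length $\eta$ span the whole space. Gaussian elimination then gives the adversary a power that no Dolev-Yao intruder has. Section~\ref{sec:prelim} contains a protocol that has a secure $\xor$-linear Horn model and is broken in polynomial time.

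Our goal is to find a condition, easy to check and met by common uses of XOR, under which the usual symbolic proofs are valid computationally.

\paragraph{Contribution of this paper.}
We consider protocols over $\eta$-bit blocks with XOR, nonces, random oracles, and ideal ciphers. They may have loops, else branches, global state, and any number of sessions. Keys may be computed, related, or revealed. The adversary resolves all nondeterminism.

Call a sum an \emph{operand} if it is an argument of a primitive or a side of an equality test. Roughly, a protocol is \emph{$(c,w)$-narrow} if every operand is, up to an offset, an input with its mask removed, the result of a cipher, or a sum of at most $w$ nonces and hash values. At most $c$ independent offsets may be known to the intruder. Masks and outputs are arbitrary sums. The class contains the masking used in mobile authentication, CBC chaining, and the commands of the IBM CCA API considered in \cite{KT08}, including those that are not $\xor$-linear.

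We prove two theorems for narrow protocols. Let $n$ bound the length of a run, including the adversary's oracle calls.
\begin{enumerate}
\item A computational run follows the path of a symbolic run, except with probability $O(2^c n^{2w}/2^\eta)$ (Theorem~\ref{thm:trace}). Secrecy and authentication therefore carry over to bit strings.
\item Two symbolically equivalent narrow protocols are indistinguishable, with an error of the same form (Theorem~\ref{thm:equiv}). They may mask their inputs in different ways.
\end{enumerate}
For $w=1$ and fixed $c$, this is the birthday bound. Both theorems use the standard intruder, so they apply to existing symbolic proofs. Where keys are used in the usual restricted way, ideal primitives can be replaced by pseudorandom ones, and outermost public-key encryption can be added.

We also show that the factor $2^c$ and the exponent $2w$ cannot be improved. For trace properties of arbitrary protocols, a simple transformation makes symbolic analysis sound at the price of false attacks. Some loss of this kind is unavoidable. We do not claim that narrowness is necessary for the security of an individual protocol, and we do not treat XOR applied to pairs or to public-key ciphertexts.

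\paragraph{Related work.}
Backes and Pfitzmann \cite{BP08} show that Dolev-Yao XOR cannot be realized in the sense of blackbox reactive simulatability. Unruh \cite{Unr10} shows that no symbolic theory of XOR is computationally sound for all protocols. Our counterexample adapts the linear algebra attack behind these results, which also appears in \cite{BM97}. Our theorems are consistent with both: we restrict the protocols, and our translation of strings into terms depends on the protocol.

Positive results are known for passive adversaries \cite{BCK09,BP08} and for adversaries that adaptively choose the terms they see \cite{KM07}. Meadows \cite{Mea21} gives computationally sound symbolic criteria for a class of modes of operation. Linicrypt \cite{CR16} characterizes indistinguishability of input-free straight-line programs with linear operations and a random oracle. We also recall a presentation by Sakurada, Kawamoto, and Hagiya on XOR and active adversaries, but have not seen its text. The logic of Bana and Comon-Lundh \cite{BC14} supports XOR \cite{CK17} and has been extended to concrete security \cite{BFKSV24}. It requires a proof in that logic and does not transfer Dolev-Yao proofs. We know of no earlier soundness theorem for the standard model of XOR that covers active adversaries and polynomially many sessions of a general class of protocols.

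Our starting point is the observation in \cite{KT08} that long sums are useless to the intruder in a $\xor$-linear theory. We use it in a different form: a string sent by the adversary may be read as a new name unless the protocol could notice the difference. Protocols are represented by trees as in \cite{BHU09}. Lemma~\ref{lem:ideal} is the usual argument for generic models \cite{Sho97,CR16}. The closure condition on our schemes is a linear version of projection in cylindrical decomposition \cite{Col75}, and is familiar from supersolvable hyperplane arrangements \cite{BEZ90}. The main new steps are Propositions~\ref{prop:weight} and~\ref{prop:special}.

\paragraph{Structure of this paper.}
Section~\ref{sec:prelim} defines the two models, and Section~\ref{sec:narrow} introduces narrowness. The reduction for trace properties is given in Section~\ref{sec:reduction} and extended to equivalence in Section~\ref{sec:equiv}. Section~\ref{sec:apps} discusses applications and limits. Three lemmas are proved in the appendix.

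\section{Preliminaries}\label{sec:prelim}

In this section, we define protocols and their symbolic and computational runs, and we give two running examples. All vector spaces are over $\FF$, and their addition is written $\xor$.

\subsection*{Messages}

The signature consists of $\xor$, $0$, finitely many public constants, finitely many \emph{hash symbols}, and finitely many pairs $(\enc,\dec)$ of binary \emph{cipher symbols}. Every hash or cipher symbol is either public or private. Let $a\ge2$ bound their arities. There are infinitely many honest names and infinitely many intruder names.

The set $M$ of \emph{messages} consists of the ground terms modulo associativity and commutativity of $\xor$ and the equations
\[
x\xor x=0,\qquad x\xor0=x,\qquad \dec(k,\enc(k,x))=x,\qquad \enc(k,\dec(k,x))=x.
\]
By the usual normal forms, $M$ is a vector space with a basis of \emph{factors}. These are the constants, the names, and the terms $f(t_1,\dots,t_m)$ with $f$ a hash or cipher symbol and $t_i\in M$, except that $\enc(k,t)$ is excluded if $t$ is a factor $\dec(k,t')$, and vice versa. Factors with different symbols or different arguments are different.

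\subsection*{Protocols}

A \emph{protocol} is a tree whose nodes carry the following instructions.
\begin{itemize}
\item \emph{Silent} nodes: $\New x$; an application $x:=f(\ell_1,\dots,\ell_m)$ of a hash or cipher symbol; a test $\If \ell=\ell'$, which has two children.
\item \emph{Visible} nodes: $\In x$; $\Out\ell$; a \emph{choice}, which has a label and finitely many children, one of which is selected by the adversary.
\end{itemize}
Here $\ell,\ell',\ell_i$ are \emph{forms}, that is, formal sums of constants and of variables bound above the node. No variable is bound twice on a branch. The forms in applications and tests are the \emph{operands}. The \emph{description} of a visible node consists of its kind and, for a choice, its label and number of children.

We require that every branch contain infinitely many visible nodes; a protocol that has stopped offers trivial choices forever. Let $\len_P(q)$ be the greatest number of nodes on a path from the root of $P$ with at most $q$ visible nodes. It is finite by K\"onig's lemma. We call $P$ \emph{efficient} if $\len_P$ is polynomially bounded.

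A system of replicated roles unfolds into such a tree, with choices for starting and scheduling sessions. A \emph{trace property} is a set of \emph{bad} nodes. For secrecy of $\ell$, the protocol offers to execute $\In x;\ \If x=\ell$, and the positive child is bad. For authentication, it compares the parameters of an end event with those of the earlier begin events. These tests are part of the protocol.

\subsection*{Symbolic and computational runs}

A \emph{recipe} is a term built from $\xor$, $0$, public symbols, constants, intruder names, and handles for the earlier outputs. The values of recipes are the \emph{deducible} messages. A \emph{symbolic run} descends the tree and assigns messages to variables. At $\New x$ it takes an unused honest name. The intruder's \emph{moves} are a recipe at each input and a child at each choice. A node is \emph{symbolically reachable} if some symbolic run visits it.

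Protocols $P$ and $Q$ are \emph{symbolically equivalent}, written $P\approx Q$, if every finite sequence of moves leads them through, and to, visible nodes with the same descriptions, and at every point any two recipes have equal values in one run iff they do in the other. This is trace equivalence for our trees.

In a \emph{computational run}, variables take values in $A=\{0,1\}^\eta$. Constants are fixed, linearly independent strings, and $\New x$ samples a uniform string. Hash symbols are independent random functions. Cipher pairs are independent ideal ciphers, with one random permutation for each key. A \emph{$q$-adversary} is a probabilistic machine of unlimited power that makes $q$ steps and then outputs a bit. In each step it sees the description of the pending visible node. It then either calls a public symbol on strings of its choice, or lets the node be executed, supplying the input, receiving the output, or selecting the child. Silent nodes are executed at once.

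\subsection*{Running examples}

The protocol $\Pm$ follows the masking in the AKA protocol of mobile networks, with a nonce $u$ in place of the sequence number. There are any number of subscribers, each with a fresh key $k$, and any number of sessions of the following roles. We write nested terms for sequences of applications.
\begin{align*}
\text{Network:}\quad&\New r;\ \New u;\ \Out r;\ \Out u\xor h_1(k,r);\ \Out h_2(k,u,r)\\
\text{Subscriber:}\quad&\In x_1;\ y:=h_1(k,x_1);\ \In x_2;\ \In x_3;\\
&\If x_3=h_2(k,x_2\xor y,x_1)\ \mathsf{then}\ \Out h_3(k,x_1)
\end{align*}

The protocol $\Pa$ has a single hash symbol $h$, which is private, and no ciphers or constants. It starts with $\New r;\ \Out r;\ \Out h(0)$ and then runs any number of sessions of the following roles.
\begin{align*}
\text{Add:}\quad&\New u;\ \Out u;\ \In x;\ \In y;\ \If y=h(x)\ \mathsf{then}\ \Out h(x\xor u)\\
\text{Check:}\quad&\In y;\ \If y=h(r)\ \mathsf{then}\ \mathsf{bad}
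\end{align*}
No bad node is symbolically reachable. Indeed, by induction on the run, a factor $h(t)$ occurs as a summand of a deducible message only if $t$ is a sum of session nonces. Computationally, the adversary opens $2\eta$ sessions of Add. Their nonces span $A$ with probability at least $1-2^{-\eta}$. It writes $r$ as a sum of some of them, completes these sessions one after the other, and obtains $h(r)$.

If all session nonces are represented by one constant $u$, the Horn model of $\Pa$ consists of the intruder's rule for $\xor$ and the clauses
\[
I(r),\qquad I(u),\qquad I(h(0)),\qquad I(x),I(h(x))\to I(h(x\xor u)).
\]
It is $\xor$-linear, and $I(h(r))$ is not derivable. So a condition for soundness must be imposed on the protocol itself, before nonces are merged.

\section{Narrow Protocols}\label{sec:narrow}

Both running examples pass the sum of an input and another value to a hash function. In $\Pm$, the input $x_2$ is used only through that sum. In $\Pa$, both $x$ and $x\xor u$ are used. The following definition captures this difference.

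A \emph{masking} of a protocol assigns to every node $\In x$ or $\New x$ a form $\tilde x=x\xor m_x$, where the \emph{mask} $m_x$ is any form over the earlier variables, possibly $0$. It also \emph{marks} some of the nodes $\New x$. For a variable $x$ bound by a hash application, let $\tilde x=x$. An \emph{offset} is a sum of constants and of forms $\tilde x$ with $x$ marked.

\begin{definition}\label{def:narrow}
Let $c\ge0$ and $w\ge1$. A protocol is \emph{$(c,w)$-narrow} if it has a masking with the following properties.
\begin{itemize}
\item[(N1)] Every operand is the sum of an offset and one of the following:
\begin{itemize}
\item[(a)] $\tilde x$, for one input variable $x$;
\item[(b)] one variable bound by a cipher application;
\item[(c)] at most $w$ forms $\tilde x$, each with $x$ bound by $\mathsf{new}$ or by a hash application.
\end{itemize}
\item[(N2)] In every symbolic run, the deducible values of offsets form a space of dimension at most $c$.
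\end{itemize}
A protocol is \emph{narrow} if it is $(c,w)$-narrow for some $c$ and $w$.
\end{definition}

Condition (N2) holds trivially if there are at most $c$ constants and marked variables on every branch. Narrowness is then a syntactic condition. The general version also permits unboundedly many offsets that remain secret.

Suppose that in every operand all summands but one are constants or belong to a fixed finite set of long-term names. This is the analogue of $\xor$-linearity for protocols. Such a protocol is narrow with $w=1$ and all masks $0$. Masks give much more:
\begin{itemize}
\item $\Pm$ is $(0,1)$-narrow, with $\tilde x_2=x_2\xor y$.
\item CBC chaining of any length, $\In x_i;\ y_i:=\enc(k,x_i\xor y_{i-1})$, is narrow with $\tilde x_i=x_i\xor y_{i-1}$.
\item The CCA command that adds a key part is
\[
\In x_1;\ \ y:=\dec(\mathit{km}\xor\mathit{kp}\xor\mathit{type},x_1);\ \ \In x_2;\ \ \Out\enc(\mathit{km}\xor\mathit{kp}\xor\mathit{type},x_2\xor y).
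\]
It is narrow with $\tilde x_2=x_2\xor y$. The command for the last key part is analogous, and the other commands listed in \cite{KT08} need no masks.
\end{itemize}
In $\Pa$, with all masks $0$ and nothing marked, only the operand $x\xor u$ violates (N1). If the session nonces are marked, then (N1) holds and (N2) fails. Hence neither condition can be dropped from the theorems below.

\section{The Reduction}\label{sec:reduction}

In this section, we reduce computational reachability to symbolic reachability. For a $(c,w)$-narrow protocol $P$ and a number $q$, let
\[
n=\len_P(q)+(a+1)q,\qquad
\delta_P(q)=\frac{2^c(n+1)^{2w}+(a+1)n^2}{2^\eta}.
\]

\begin{theorem}\label{thm:trace}
Let $P$ be $(c,w)$-narrow. For every $q$-adversary, the probability that the computational run of $P$ visits a node that is not symbolically reachable is at most $\delta_P(q)$.
\end{theorem}

We cannot prove this by excluding linear dependencies among the strings of a run, since they occur with certainty. Instead, we determine the dependencies that the protocol could ever notice, and show that there are few of them. We first remove the primitives and the secrets (Section~\ref{sec:flat}). We then collect the relevant dependencies in a scheme (Section~\ref{sec:schemes}), give an example, and count them.

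\subsection{Flat Protocols}\label{sec:flat}

We turn $P$ into a finite tree $F$ in two steps.

First, we make the oracle calls part of the protocol. In front of every visible node we insert a choice, labeled with the description of that node. Here the adversary either proceeds to the node or selects a public symbol $f$. In the latter case the tree continues with
\[
\In y_1;\ \dots;\ \In y_m;\ y:=f(y_1,\dots,y_m);\ \Out y
\]
and then with a copy of the same choice. On every branch, the $(q+1)$st inserted choice is replaced by a leaf.

Second, we replace applications by table lookups, from the root downwards. At $x:=h(\ell_1,\dots,\ell_m)$, a sequence of tests compares the arguments with those of the earlier entries for $h$. At the first match, the tree continues with the recorded result substituted for $x$. If there is no match, it executes $\New x$ and records an entry. The entries for a cipher are triples of forms for key, plaintext, and ciphertext. An application of $\enc$ searches by key and plaintext, and one of $\dec$ by key and ciphertext.

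Every path of $F$ projects to a path of $P$. A branch of $F$ binds at most $n$ variables and contains at most $an^2$ tests. We call the variables bound by $\mathsf{new}$ in $F$ \emph{nonces}.

The masking of $P$ carries over to $F$, with mask $0$ for the added inputs and nonces. \emph{Every operand of $F$ is an offset plus either $\tilde x$ for one input $x$, or at most $w$ forms $\tilde x$ for nonces $x$.} This follows by induction along a branch: a hash result is replaced by a nonce with mask $0$, and a cipher result by such a nonce or by an earlier operand.

For a node $\nu$ of $F$, let $K(\nu)$ be the space of forms spanned by the constants and by the input variables and output forms above $\nu$. A test $\ell=\ell'$ at $\nu$ is \emph{hidden} if $\ell\xor\ell'\notin K(\nu)$. An output $\ell$ at $\nu$ is \emph{fresh} if $\ell\notin K(\nu)$.

A \emph{state} over a finite vector space $B$ is a pair $s=(\nu,\alpha)$ with $\alpha\colon K(\nu)\to B$ linear. States are executed as follows.
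\begin{itemize}
\item A test succeeds iff it is not hidden and $\alpha(\ell\xor\ell')=0$.
\item An output $\ell$ that is not fresh \emph{shows} $\alpha(\ell)$.
\item A fresh output $\ell$ \emph{draws} a value $v$, and $\alpha$ is extended by $\ell\mapsto v$.
\item An input $x$ receives a value $v$, and $\alpha$ is extended by $x\mapsto v$.
\end{itemize}
The other nodes leave $\alpha$ unchanged. We use two kinds of runs.

In an \emph{ideal run}, the space is $A$ throughout, and $\alpha$ initially gives the constants their values. Draws are uniform and independent, and the adversary supplies inputs and choices.

For a space $B$, let $B^+=B\times\FF$. We regard $B$ as a subspace of $B^+$ and write $z=(0,1)$. A \emph{generic run} starts in the state $s_0=(\text{root},\id)$ over the span $B_0$ of the constants. A draw replaces the current space $B$ by $B^+$ and has the value $z$. An input is either an element of $B$ or \emph{new}. A new input also replaces $B$ by $B^+$ and has the value $z$.

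The following lemmas, proved in the appendix, relate these runs to those of $P$. They do not use narrowness.

\begin{lemma}\label{lem:ideal}
For every $q$-adversary, the computational run of $P$ and the ideal run of $F$ can be coupled so that they have the same view of the adversary and the same path in $P$, except with probability at most $(a+1)n^2/2^\eta$.
\end{lemma}

\begin{lemma}\label{lem:generic}
With every generic run, ending in a state $(\nu,\alpha)$ over $B$, one can associate a symbolic run of $P$ along the projected path, a linear map $\val$ from the forms at $\nu$ to $M$, and an injective linear map $\iota\colon B\to M$, such that:
\begin{itemize}
\item[(i)] the value of a form of $P$ in the symbolic run is $\val$ of the corresponding form of $F$;
\item[(ii)] $\val=\iota\alpha$ on $K(\nu)$, and $\iota(B)=\val(K(\nu))$ consists of deducible messages;
\item[(iii)] the value of a nonce or of a new input lies outside the span of the constants and the values of the earlier variables.
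\end{itemize}
Extending the generic run extends the symbolic run, $\val$, and $\iota$.
\end{lemma}

\subsection{Schemes}\label{sec:schemes}

A scheme is a decision tree that lists, at every input, the values that need special treatment. All other values are treated like a new input.

\begin{definition}\label{def:scheme}
A \emph{scheme} $S$ over $B$ is a finite tree. Its root carries a set $D(S)\subseteq B\setminus\{0\}$ of \emph{critical} vectors, its children are schemes, and the root is one of the following:
\begin{itemize}
\item a leaf, or a labeled choice with children over $B$;
\item a node that shows some $b\in B$, with one child over $B$;
\item a draw, with one child over $B^+$;
\item an input, with a child $S_*$ over $B^+$ and a child $S_b$ over $B$ for every $b$ in
\[
X(S)=\{b\in B\mid z\xor b\in D(S_*)\}.
\]
\end{itemize}
We require:
\begin{itemize}
\item[(S1)] $D(S')\cap B\subseteq D(S)$ for every child $S'$;
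\item[(S2)] at an input, $b\xor b'\in D(S)$ for all distinct $b,b'\in X(S)$.
\end{itemize}
The \emph{weight} of a draw over $B$ with child $S'$ is $|D(S')\setminus B|$. By $\kappa(S)$ we denote the greatest total weight of a branch.
\end{definition}

A linear map $\varphi\colon B\to C$ is \emph{admissible} for $S$ if $0\notin\varphi(D(S))$. We then call $(S,\varphi)$ a \emph{position} over $C$. For $v\in C$, let $\varphi[v]\colon B^+\to C$ extend $\varphi$ by $z\mapsto v$. Positions are executed as follows.
\begin{itemize}
\item A choice leads to $(S',\varphi)$ for the selected child $S'$. A node that shows $b$ now shows $\varphi(b)$ and leads to $(S',\varphi)$.
\item An input $v\in C$ leads to $(S_b,\varphi)$ if $v=\varphi(b)$ with $b\in X(S)$, and to $(S_*,\varphi[v])$ otherwise.
\item A draw of $v\in C$ leads to $(S',\varphi[v])$ if this is a position. Otherwise the execution \emph{fails}.
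\end{itemize}
By (S2), $\varphi$ is injective on $X(S)$, so the rule for inputs is unambiguous. By (S1) and the definition of $X(S)$, the first two rules always lead to positions. In particular, no input can cause a failure.

By (S1), a draw fails only if $v=\varphi(b)$ for some $z\xor b\in D(S')$. The number of such $v$ is at most the weight of the draw. Induction on $S$ therefore gives, for every position $(S,\varphi)$ over $A$, uniform draws, and any adversary,
\begin{equation}\label{eq:fail}
\Pr[\text{the execution fails}]\le\kappa(S)/2^\eta.
\end{equation}

We now define a scheme $S(s)$ for every state $s=(\nu,\alpha)$ over $B$, by induction on the height of $\nu$.
\begin{itemize}
\item Let $\nu$ be silent and $s'$ be the next state. Then $S(s)$ is $S(s')$, except that $\alpha(\ell\xor\ell')$ is added to the critical vectors of the root if $\nu$ is a test $\ell=\ell'$ that is not hidden and does not succeed.
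\item Otherwise, the root of $S(s)$ does what $\nu$ does in state $s$, and its children are the schemes of the generic successors of $s$. At an input, we first build $S(s_*)$ for the new input. This determines $X(S(s))$, and we build $S(s_b)$ for the inputs $b$ in this set. The set $D(S(s))$ is the least one satisfying (S1) and (S2).
\end{itemize}
For a linear map $\varphi$ on $B$, write $\varphi s=(\nu,\varphi\alpha)$.

\begin{lemma}\label{lem:track}
Let $\varphi$ be admissible for $S(s)$. Then $s$ and $\varphi s$ pass through the same silent nodes to the same visible node or leaf. Suppose that a step leads from $(S(s),\varphi)$ to a position $(S',\varphi')$. Then $S'=S(s')$ for a state $s'$ generically reachable from $s$, and the same step, with the same observation, leads from $\varphi s$ to $\varphi's'$.
\end{lemma}
\begin{proof}
Whether a test is hidden does not depend on $\alpha$. For any other test that $s$ passes, $\alpha(\ell\xor\ell')$ is zero or critical. So it is zero iff its image under $\varphi$ is. This proves the first claim.

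The second is immediate for choices and shown values. For an input $v=\varphi(b)$ with $b\in X(S(s))$, the state $s'$ gives the input the value $b$, which $\varphi$ maps to $v$. For any other input $v$, and for a draw of $v$, the state $s'$ uses the value $z$, which $\varphi[v]$ maps to $v$.
\end{proof}

So far, $P$ could have been any protocol. Narrowness enters through the following proposition, which is the key to the reduction.

\begin{proposition}\label{prop:weight}
If $P$ is $(c,w)$-narrow, then $\kappa(S(s_0))\le2^c(n+1)^{2w}$.
\end{proposition}

\subsection{Example}

Suppose that a protocol outputs two nonces, receives $x$, and compares $x$ with both. Let $r_1,r_2$ be the generic values of the outputs. After a new input, $z\xor r_1$ and $z\xor r_2$ are critical. So the special inputs are $r_1$ and $r_2$, and $r_1\xor r_2$ is critical. The second draw has weight $1$: it must not repeat the first.

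In $\Pa$, a generic run can create a table entry for the sum of any set of session nonces. The role Check compares this entry with $r$. So, for large enough $q$, the draw of the $i$th session nonce has weight at least $2^{i-1}$.

In $\Pm$, a special value of $x_2$ is the sum of the mask $y$ and the value of some other operand. When (S2) adds two special values, the mask cancels. The following proof shows that this always happens in a narrow protocol.

\subsection{Proof of Theorem~\ref{thm:trace}}

\begin{proof}[Proof of Proposition~\ref{prop:weight}]
Every state $s$ in the construction of $S(s_0)$ comes with a generic run, and hence with the maps of Lemma~\ref{lem:generic}. We define four subsets of $M$:
\begin{itemize}
\item $V(s)$ is the span of the constants and the values of all variables bound so far;
\item $G(s)$ is the space of values of offsets;
\item $O(s)$ consists of all $g\xor t$, where $g\in G(s)$ and $t$ is either $\val(\tilde x)$ for an input $x$ or a sum of at most $w$ messages $\val(\tilde x)$ for nonces $x$;
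\item $E(s)=\{o\xor o'\mid o,o'\in O(s)\}$.
\end{itemize}
We have $G(s)\subseteq O(s)\subseteq E(s)\subseteq V(s)$ and $\iota(B)\subseteq V(s)$. All these sets grow along a run, and the value of every operand lies in $O(s)$.

Suppose that $s'$ arises from $s$ by $\New x$ or by a new input $x$, and let $t=\val(\tilde x)$. By Lemma~\ref{lem:generic}(iii), $t\notin V(s)$. Whether or not $x$ is marked, $O(s')\subseteq O(s)\cup(t\xor O(s))$. Hence
\begin{equation}\label{eq:restrict}
E(s')\cap V(s)\subseteq E(s).
\end{equation}

We show by induction from the leaves that
\begin{equation}\label{eq:crit}
\iota(D(S(s)))\subseteq E(s).
\end{equation}
At a leaf there are no critical vectors. Choices, outputs, and tests do not change $E$. A vector added at a test is mapped by $\iota$ to $\val(\ell)\xor\val(\ell')\in E(s)$. At $\New x$, the claim follows from the induction hypothesis and \eqref{eq:restrict}.

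It remains to consider an input $x$. The vectors in $D(S(s_*))\cap B$ are again covered by \eqref{eq:restrict}. Let $m=\val(m_x)$, and let $t=\iota(z)\xor m$ be the value of $\tilde x$ in $s_*$. Then
\[
O(s_*)=O(s)\cup(t\xor G(s)).
\]
Let $b\in X(S(s))$. By the induction hypothesis, $\iota(z\xor b)=t\xor m\xor\iota(b)$ belongs to $E(s_*)$. It does not belong to $V(s)$, so it equals $(t\xor g)\xor o$ for some $g\in G(s)$ and $o\in O(s)$. Therefore
\[
m\xor\iota(b)\in O(s).
\]
This has two consequences. First, $m\xor\iota(b)$ is the value of $\tilde x$ in $s_b$. So $O(s_b)=O(s)$, and the induction hypothesis covers the vectors in $D(S(s_b))$. Second, for $b,b'\in X(S(s))$,
\[
\iota(b\xor b')=(m\xor\iota(b))\xor(m\xor\iota(b'))\in E(s).
\]
This proves \eqref{eq:crit}.

Now fix a branch of $S(s_0)$, ending in a state $s$ over $B$. The vectors counted at different draws are different elements of $B$, since those counted at a draw lie in the space after it and outside the space before it. By \eqref{eq:crit}, $\iota$ maps them injectively into $E(s)\cap\iota(B)$. There are at most $n$ variables, so $O(s)$ is a union of at most $(n+1)^w$ cosets of $G(s)$, and $E(s)$ of at most $(n+1)^{2w}$. Each coset meets $\iota(B)$ in at most $|G(s)\cap\iota(B)|$ elements. By (N2) and Lemma~\ref{lem:generic}, this number is at most $2^c$.
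\end{proof}

We can now prove the theorem. Let $\varphi_0\colon B_0\to A$ give the constants their values. It is injective, and hence admissible for $S(s_0)$. The ideal run starts in $\varphi_0s_0$. Execute the position $(S(s_0),\varphi_0)$ alongside it, with the same inputs, choices, and draws. By Lemma~\ref{lem:track}, unless this execution fails, the ideal run follows the path of a generic run. By Lemma~\ref{lem:generic}, all nodes on the projected path are symbolically reachable. The bound follows from \eqref{eq:fail}, Proposition~\ref{prop:weight}, and Lemma~\ref{lem:ideal}.\qed

\section{Equivalence}\label{sec:equiv}

Real-or-random secrecy, anonymity, and unlinkability are expressed by the equivalence of two protocols. In this section, we extend the reduction to equivalence.

\begin{theorem}\label{thm:equiv}
Let $P$ and $Q$ be narrow protocols with $P\approx Q$. For every $q$-adversary, the probabilities that it outputs $1$ in the computational runs of $P$ and of $Q$ differ by at most $\delta_P(q)+\delta_Q(q)$.
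\end{theorem}

The usual proof would translate each input into one recipe and play it against both protocols. This does not work here. Since $P$ and $Q$ may use different masks, a string may match a special value $b$ of $P$ and a different special value $b'$ of $Q$. The vector $b\xor b'$ need not be critical for either protocol, and it may be a long sum that the adversary can make vanish. We therefore compare the two schemes directly.

Positions have generic runs just as states do. At a draw or a new input, we regard $\varphi\colon B\to C$ as a map into $C^+$ and use the value $z\in C^+$. The resulting map is $\varphi^+\colon B^+\to C^+$, which extends $\varphi$ by $z\mapsto z$. It is admissible by (S1), so generic runs never fail. The \emph{behavior} $\Beh(S,\varphi)$ is the finite tree of all generic runs from $(S,\varphi)$. It records the moves, the kinds and labels of the nodes, and the shown values. It does not record critical vectors or which inputs are special. Schemes $S,U$ over $B$ are \emph{equivalent} if $\Beh(S,\id)=\Beh(U,\id)$.

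\begin{lemma}\label{lem:equiv}
If $P\approx Q$, then for every $q$ the initial schemes of $P$ and $Q$ are equivalent.
\end{lemma}

This lemma is proved in the appendix. The main step is to show that equivalence survives every identification of values that is harmless for each scheme separately.

\begin{proposition}\label{prop:special}
If $S$ and $U$ are equivalent and $\varphi$ is admissible for both, then $\Beh(S,\varphi)=\Beh(U,\varphi)$.
\end{proposition}

The proof uses two constructions.

\emph{Images.} Let $\varphi\colon B\to C$ be admissible for $S$. The scheme $\varphi S$ over $C$ is obtained by applying $\varphi$ to the critical vectors, the shown value, and the special inputs at the root, and by recursively applying $\varphi$ to the children over $B$ and $\varphi^+$ to those over $B^+$. It is a scheme because these maps are admissible, $\varphi$ is injective on $X(S)$, and $\varphi^+(d)\in C$ only if $d\in B$. A map $\psi$ is admissible for $\varphi S$ iff $\psi\varphi$ is admissible for $S$. In that case,
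\begin{equation}\label{eq:image}
\Beh(\varphi S,\psi)=\Beh(S,\psi\varphi).
\end{equation}
This follows by induction on $S$, from $X(\varphi S)=\varphi(X(S))$ and $\psi[v]\,\varphi^+=(\psi\varphi)[v]$.

\emph{Meets.} Let $S$ and $U$ be equivalent. Their roots have the same kind, label, and shown value. Their corresponding children are equivalent; at an input these are $S_*,U_*$ and the pairs $S_b,U_b$ with $b\in X(S)\cap X(U)$. The scheme $S\wedge U$ has the same root, the critical vectors $D(S)\cap D(U)$, and the meets of corresponding children as its children. Then $X(S\wedge U)=X(S)\cap X(U)$, as Definition~\ref{def:scheme} requires, and (S1) and (S2) are inherited. A map admissible for one of $S$ and $U$ is admissible for $S\wedge U$.

\begin{proof}[Proof of Proposition~\ref{prop:special}]
We prove two statements by induction on $H$, for all equivalent schemes $S,U$ of height at most $H$ over any space $B$:
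\begin{itemize}
\item[$(A_H)$] $\Beh(S,\varphi)=\Beh(S\wedge U,\varphi)$ if $\varphi$ is admissible for $S$;
\item[$(B_H)$] $\Beh(S,\varphi)=\Beh(U,\varphi)$ if $\varphi$ is admissible for $S$ and $U$.
\end{itemize}
Since $S\wedge U=U\wedge S$, the first implies the second. To prove $(A_H)$, let $W=S\wedge U$. Leaves are trivial. Whenever a step takes $(S,\varphi)$ and $(W,\varphi)$ to corresponding children with the same map, $(A_{H-1})$ applies. This covers all steps except an input
\[
v=\varphi(b)\quad\text{with}\quad b\in X(S)\setminus X(U).
\]
On this input, $(S,\varphi)$ moves to $(S_b,\varphi)$. Since $\varphi$ is injective on $X(S)$, we have $v\notin\varphi(X(W))$. So $(W,\varphi)$ moves to $(W_*,\varphi[v])$.

Let $\lambda=\id[b]\colon B^+\to B$. On input $b$, the position $(S,\id)$ moves to $(S_b,\id)$, and $(U,\id)$ moves to $(U_*,\lambda)$. By the equivalence of $S$ and $U$, by $(A_{H-1})$ for $U_*$ and $S_*$, and by \eqref{eq:image},
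\[
\Beh(S_b,\id)=\Beh(U_*,\lambda)=\Beh(W_*,\lambda)=\Beh(\lambda W_*,\id).
\]
So $S_b$ and $\lambda W_*$ are equivalent schemes of height at most $H-1$. The map $\varphi$ is admissible for $S_b$. It is also admissible for $\lambda W_*$, because $\varphi\lambda=\varphi[v]$ is admissible for $W_*$. Now $(B_{H-1})$ and \eqref{eq:image} give
\[
\Beh(S_b,\varphi)=\Beh(\lambda W_*,\varphi)=\Beh(W_*,\varphi[v]).\qedhere
\]
\end{proof}

The proposition involves no probabilities, so the auxiliary schemes in its proof add nothing to the error.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Execute the initial schemes of $P$ and $Q$ over $A$, both with the map $\varphi_0$, using the same coins for the adversary and the same sequence of uniform draws. We claim that, until one execution fails, the two views agree and the current positions $(S,\varphi)$ and $(U,\psi)$ satisfy
\[
\Beh(S,\varphi)=\Beh(U,\psi).
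\]
Here $S$ and $U$ may be schemes over different spaces. The claim holds initially by Lemma~\ref{lem:equiv} and Proposition~\ref{prop:special}. Choices, shown values, and inputs from $A$ are steps of generic runs from positions over $A$, so they preserve it.

Consider a draw of $v\in A$, with children $S'$ and $U'$. By the claim, $\Beh(S',\varphi^+)=\Beh(U',\psi^+)$. By \eqref{eq:image}, the schemes $\varphi^+S'$ and $\psi^+U'$ over $A^+$ are equivalent. If neither execution fails, then $\id[v]\colon A^+\to A$ is admissible for both. Proposition~\ref{prop:special} and \eqref{eq:image} give $\Beh(S',\varphi[v])=\Beh(U',\psi[v])$. This proves the claim.

By Lemma~\ref{lem:track}, the views in the two ideal runs therefore agree unless one of the executions fails. It remains to apply \eqref{eq:fail}, Proposition~\ref{prop:weight}, and Lemma~\ref{lem:ideal} to each protocol.
\end{proof}

\section{Applications and Limits}\label{sec:apps}

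In this section, we draw consequences for protocol analysis and show in which respects the results are optimal. A protocol is \emph{computationally secure} if, for every polynomial $q$, all $q(\eta)$-adversaries reach a bad node with negligible probability. \emph{Indistinguishability} is defined in the same way.

\subsection{Applications}

For narrow protocols, the symbolic model is exact.

\begin{corollary}\label{cor:exact}
Let $P$ and $Q$ be efficient and narrow. Then $P$ is computationally secure iff no bad node is symbolically reachable. Moreover, $P$ and $Q$ are indistinguishable iff $P\approx Q$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:trace} and~\ref{thm:equiv} give one direction. The other is standard. A symbolic attack involves finitely many factors. Sample their strings lazily, subterms first. As long as the strings obtained so far are linearly independent, each further factor is a new name or a new oracle entry, so independence is preserved with probability $1-O(2^{-\eta})$. If it is preserved throughout, distinct messages have distinct strings, and the adversary that evaluates the recipes reproduces the attack.
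\end{proof}

\paragraph{Horn theories.}
Theorem~1 of \cite{KT08} states that, for a $\mathsf C$-dominated Horn theory $T$ and a $\mathsf C$-dominated goal $b$ in normal form, $b$ is derivable from $T$ modulo XOR iff it is syntactically derivable from a computable theory $T^+$. Every $\xor$-linear theory is $\mathsf C$-dominated for some $\mathsf C$. Suppose that $P$ is efficient and narrow, and that such a $T$ abstracts it, in the sense that $b$ is derivable whenever a bad node is symbolically reachable. By Corollary~\ref{cor:exact}, a proof by ProVerif that $b$ is not derivable from $T^+$ shows that $P$ is computationally secure. In particular, merging nonces is harmless once $P$ is narrow.

\paragraph{Standard assumptions.}
Consider polynomial-time adversaries and efficient narrow protocols whose instructions are computable in polynomial time. Private hash symbols may then be implemented by pseudorandom functions, and private cipher pairs by strong pseudorandom permutations, under independent keys used for nothing else. By the definition of these primitives, this changes all probabilities negligibly. If all symbols are private, no ideal primitive remains.

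One can also add IND-CCA2 public-key encryption for finitely many honest key pairs, if private keys are used only for decryption and ciphertexts occur only as whole network messages. Represent the sending of an encrypted tuple of forms by a trivial choice, labeled with the key and the length. Represent its receipt by a choice between rejection, ordinary inputs, and the delivery of an earlier tuple for that key and length, whose forms are substituted. Encryption for a dishonest party is an output of the plaintext.

If the resulting trees are efficient and narrow, then symbolic security and equivalence again imply their computational counterparts. Indeed, by IND-CCA2 security \cite{BBM00} one may encrypt zeros under the honest keys and decrypt these ciphertexts by lookup. The adversary can then produce the key pairs and ciphertexts itself, and what remains is a computational run of the tree. For example, the Needham-Schroeder-Lowe variant with XOR from \cite{KT08}, with a fixed set of agents, yields a narrow tree with $w=1$.

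\paragraph{Arbitrary protocols.}
Let $P$ be any efficient protocol. Fix $w$ and a masking without marked nodes. For every operand $\ell$ that violates (N1), insert a trivial choice with a reserved label and a node $\In y$ in front of its node, and replace $\ell$ by $y\xor\ell$. Call the result $P^\sharp$. It lets the intruder add a known value to each offending sum.

\begin{corollary}\label{cor:sharp}
If no bad node of $P^\sharp$ is symbolically reachable, then $P$ is computationally secure.
\end{corollary}
\begin{proof}
The protocol $P^\sharp$ is efficient, and it is narrow with $\tilde y=y\xor\ell$. An adversary against $P$ becomes one against $P^\sharp$, with polynomially many steps, by sending $0$ at every inserted input. Apply Theorem~\ref{thm:trace}.
\end{proof}

\subsection{Limits}

Both parameters of narrowness must appear in the error as they do. Restrict $\Pa$ to $c<\eta$ sessions of Add. With the session nonces marked, it is $(c,1)$-narrow. These nonces are independent with probability at least $1/2$, so the attack succeeds in $O(c)$ steps with probability at least $2^{c-\eta-1}$. Hence the base $2$ in the factor $2^c$ cannot be lowered.

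Next, consider a protocol that outputs nonces on request, lets the adversary select two disjoint sets of $w$ of them, and enters a bad node if the two sums are equal. It is $(0,w)$-narrow and symbolically secure. With $m$ nonces, the sums of $2w$ distinct nonces are uniform and pairwise independent. By the second moment inequality, one of them vanishes with probability at least $\mu/(1+\mu)$, where $\mu=\binom{m}{2w}2^{-\eta}$. Since $n=O(m)$, the exponent $2w$ is optimal.

Finally, $P^\sharp$ may have false attacks. No sound translation can avoid them altogether.

\begin{proposition}
There is no algorithm that, given a program for an efficient protocol with bad nodes, computes a Horn theory and a goal such that the goal is derivable modulo XOR iff the protocol is not computationally secure.
\end{proposition}
\begin{proof}
Given a Turing machine, modify $\Pa$ so that the $i$th session of Add can be opened only if the machine has not halted within $i$ steps. If the machine halts, the protocol is $(c,1)$-narrow for some $c$, and it is computationally secure by Corollary~\ref{cor:exact}. Otherwise it is $\Pa$, which is insecure. Since derivability is recursively enumerable, the algorithm would make non-halting recursively enumerable.
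\end{proof}

\appendix
\section{Proofs for Section~\ref{sec:reduction}}

\subsection*{Proof of Lemma~\ref{lem:ideal}.}

Fix the adversary's coins. First execute $F$ on strings, with uniform nonces and with all tests evaluated truthfully. This is the computational run of $P$ with lazily sampled oracles, except that a new cipher entry is sampled from all of $A$ instead of avoiding at most $n$ earlier values. There are at most $n$ such entries. So the two runs can be coupled to agree except with probability at most $n^2/2^\eta$.

Now modify the execution of $F$ by making every hidden test fail. Let $\nu$ be a node and $N$ the span of the nonces above it. For a form $\ell$, let $\ell_N$ be its component in $N$. As $K(\nu)$ contains all constants and input variables, $\ell\in K(\nu)$ iff $\ell_N\in K(\nu)$.

Condition on the event that the modified run reaches $\nu$ with a given view. The view determines the inputs, the choices, and the outcomes of all tests on the way. So the event says exactly that, for every output $\ell$ above $\nu$, the form $\ell_N$ has a prescribed value. These forms span $K(\nu)\cap N$. Thus the valuation of $N$ is uniform among the linear maps $N\to A$ with a given restriction to $K(\nu)\cap N$, and every form outside $K(\nu)$ has a uniform value.

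It follows that fresh outputs are uniform given the view, so the modified run is the ideal run. It also follows that a hidden test, when reached, is true with probability $2^{-\eta}$. A branch has at most $an^2$ tests, so the modification changes the run with probability at most $an^2/2^\eta$.\qed

\subsection*{Proof of Lemma~\ref{lem:generic}.}

The space $B$ has a basis consisting of the constants and of one vector for each new input and each draw. We assign recipes to these vectors and extend by sums to a recipe $\rho(b)$ for every $b\in B$. A constant is its own recipe, and a new input gets the next unused intruder name. A draw gets the \emph{natural recipe} of its output. For an output of $P$ this is its handle. For the answer to a call of $f$ on inputs $b_1,\dots,b_m$, it is $f(\rho(b_1),\dots,\rho(b_m))$.

In the symbolic run, the intruder makes the same choices and plays $\rho(b)$ for every input $b$ of $P$. Let $\iota(b)$ be the value of $\rho(b)$. Let $\val$ give the variables their values in this run, where the variables of a call take the values of their recipes. Write $K=K(\nu)$, and let $N$ be the span of the nonces. We show the following by induction on the run.
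\begin{itemize}
\item[(1)] The symbolic run follows the projected path, all table entries are true in $M$, and a variable eliminated by a lookup has the value of the form that replaces it.
\item[(2)] $\val$ maps the constants and nonces to distinct factors, none of which is an intruder name.
\item[(3)] $\alpha$ is onto, $\iota$ is injective, and $\val=\iota\alpha$ on $K$.
\item[(4)] $\iota(B)$ is spanned by the constants, the intruder names used so far, and $\val(K\cap N)$.
\end{itemize}
By (3) and (4), the value of every form is a sum of constants, used intruder names, and values of nonces. So these statements imply the lemma.

For every form $\ell$, (3) gives $\val(\ell\xor\ell_N)\in\iota(B)$. By (2) and (4), $\val(\ell_N)\in\iota(B)$ iff $\ell_N\in K$. Together with (3), this yields, for all $b\in B$,
\begin{equation}\label{eq:reflect}
\val(\ell)=\iota(b)\quad\text{iff}\quad \ell\in K\text{ and }\alpha(\ell)=b.
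\end{equation}

Now consider the next step. By \eqref{eq:reflect} with $b=0$, a test succeeds in the generic run iff its sides have the same value in $M$. A fresh output $\ell$ has $\val(\ell)\notin\iota(B)$, so $\iota$ remains injective. It adds $\ell_N$ to $K\cap N$, so (4) is preserved. Other outputs, inputs, choices, and nodes $\New x$ of $P$ clearly preserve all four statements.

At an application, the lookup succeeds iff the table has an entry with the same arguments in $M$. In that case it returns the correct value. Suppose that it fails. We must show that the value of the application is a factor different from the values of all earlier nonces. Note that a nonce whose value is a factor with head $f$ was created by a failed lookup for $f$, with the arguments of that factor. For a hash symbol, this already proves the claim.

Consider $\enc(k,t)$; the case of $\dec$ is symmetric. If $t$ were a factor $\dec(k,t')$, it would be the value of a nonce. The table would then contain $(k,t,t')$, and the lookup would have succeeded. So $\enc(k,t)$ is a factor. If it were the value of an earlier nonce, the lookup would again have succeeded.\qed

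\section{Proofs for Section~\ref{sec:equiv}}

\subsection*{Proof of Lemma~\ref{lem:equiv}.}

By Lemma~\ref{lem:track}, $\Beh(S(s_0),\id)$ is the tree of the moves and observations of the generic runs from $s_0$. Consider generic runs of the flat protocols of $P$ and $Q$ with the same moves and observations so far. They end over the same space $B$. The recipes $\rho(b)$ in the proof of Lemma~\ref{lem:generic} depend only on these moves and observations. So the associated symbolic runs of $P$ and $Q$ have the same moves.

We show that the next observations agree. An inserted choice is labeled with the description of the pending node, which is the same in both runs since $P\approx Q$. The descriptions of all other visible nodes, and the place of the leaves, are determined by the preceding labels and moves.

Suppose that the next node is an output. It has the same natural recipe $R$ in both runs. By \eqref{eq:reflect}, it shows $b\in B$ iff $R$ and $\rho(b)$ have the same value, and it is a draw iff there is no such $b$. Since $P\approx Q$, each of these equalities holds in one run iff it holds in the other.\qed

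\end{document}
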